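\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Tl}{T_{\mathrm{lin}}}
\newcommand{\Ta}{T_{\mathrm{abs}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Random Edge in Dimension Four]{The Random Edge Simplex Algorithm in Dimension Four: Matching Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a simple 4-polytope with $n$ facets and $N$ vertices, the simplex algorithm with the random edge rule takes $O(\sqrt{nN})$ steps in expectation. The bound holds for all acyclic unique sink orientations, also on duals of arbitrary simplicial 3-spheres. We show that it is sharp up to a factor $\log n$: for linear programs whenever $N\le n^{5/3}$, and for spheres whenever $N\le n^2/\log n$. In particular, the worst case over spheres is $n^{3/2}$ up to logarithmic factors, and some linear programs in four variables require $\Omega(n^{4/3}/\log n)$ steps.
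\end{abstract}

\maketitle

\section{Introduction}

A linear program in $d$ variables with $n$ constraints asks for the best vertex of a $d$-polytope with at most $n$ facets. The simplex algorithm finds this vertex by walking along improving edges, and a \emph{pivot rule} selects the edge at each step. Beginning with Klee and Minty \cite{KM}, the classical deterministic rules were shown to be exponential in $d$. For fixed $d$, several of them visit $\Theta(n^{\lfloor d/2\rfloor})$ vertices, which is as many as a polytope can have \cite{AZ}.

Many arguments about pivot rules use only that the orientation of the graph is acyclic and has exactly one sink in every face. Such \emph{acyclic unique sink orientations} (AUSOs) go back to Kalai \cite{Kalai} and Williamson Hoke \cite{WH}. They correspond to shellings of the dual simplicial sphere.

\subsection*{Random Edge}
The random edge rule picks an improving edge uniformly at random. In growing dimension it is superpolynomial, both on abstract cubes \cite{MS,HZ} and on linear programs \cite{FHZ}. G\"artner and Kaibel \cite{GK} proved the general upper bound $O(N/\sqrt d)$, where $N$ is the number of vertices. In fixed dimension this saves only a constant factor. Matching bounds for all polytopes with given parameters are rare. The order of growth is known for $n=d+2$ (see \cite{GSTVW}, and \cite{Milatz} for lower bounds with $n-d$ fixed). For $d=3$ it is linear, and Kaibel, Mechtel, Sharir and Ziegler \cite{KMSZ} placed the coefficient between $1.3473$ and $1.4943$.

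\subsection*{4-polytopes}
Dimension four is the first in which a monotone path can have superlinear length. It can have as many as $n(n-3)/2$ vertices \cite{Pfeifle}. Gillmann \cite{Gillmann} proved that random edge nevertheless takes $O(n)$ steps on every AUSO of a dual cyclic 4-polytope, and he sketched the same bound for products of two polygons. He asked whether this speed belongs to the rule or to these special polytopes. For general 4-polytopes we know of no published bounds better than $\Omega(n)$ and $O(n^2)$.

\subsection{Results}

By a \emph{simple sphere} we mean the dual of a simplicial 3-sphere. The boundary of a simple 4-polytope is an example. An \emph{instance} is a simple sphere together with an AUSO. It is \emph{linear} if it comes from a simple 4-polytope and a linear objective function.

Let $\Ta(n,N)$ be the largest expected number of steps of random edge, over all starting vertices and all instances with at most $n$ facets and at most $N$ vertices. Let $\Tl(n,N)\le\Ta(n,N)$ be the same maximum over linear instances.

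\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large and $N\ge n$. Then, with absolute implied constants,
\begin{enumerate}
\item[(a)] $\Ta(n,N)=O(\sqrt{nN})$;
\item[(b)] $\Tl(n,N)=\Omega(\sqrt{nN}/\log n)$ \ if $N\le n^{5/3}$;
\item[(c)] $\Ta(n,N)=\Omega(\sqrt{nN}/\log n)$ \ if $N\le n^2/\log n$.
\end{enumerate}
\end{theorem}

So in these ranges the worst case is the geometric mean of the number of facets and the number of vertices, up to one logarithm. Every instance has fewer than $n^2$ vertices. Dropping the restriction on $N$, we obtain the following.

\begin{corollary}\label{cor:main}
For instances with at most $n$ facets,
\[
\Omega\Big(\frac{n^{3/2}}{\log^{3/2}n}\Big)\le \Ta(n)\le O(n^{3/2}),
\qquad
\Omega\Big(\frac{n^{4/3}}{\log n}\Big)\le \Tl(n)\le O(n^{3/2}).
\]
\end{corollary}

This determines the exponent of random edge on spheres. It also shows that Gillmann's linear bound fails by a power of $n$ for general linear programs in four variables. We do not determine $\Tl(n,N)$ for $N$ much larger than $n^{5/3}$; see Section~\ref{sect:conclusion}.

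Section~\ref{sect:prelims} collects the tools, Section~\ref{sect:upper} proves (a), and Section~\ref{sect:lower} proves (b) and (c). The main ideas are as follows.

\subsubsection*{Averaging}
All but $O(n)$ vertices have two incoming and two outgoing edges. Such a vertex averages the probabilities of its incoming edges, so only $O(n)$ vertices can concentrate the distribution of the walk. This limits how often a facet can pass from improbable to probable edges. But a long walk needs many such passages, because two facets share at most one 2-face.

\subsubsection*{Steering}
A long 2-face can be split into parallel lanes. In $m$ steps along these lanes, the walk deviates by about $\sqrt m$ lanes from its expected position. It can be collected again with about $\sqrt m$ extra facets. Thus $\sqrt m$ new facets buy $m$ steps, provided that the facets which cross the lanes are used many times.

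\subsubsection*{Reusing facets}
For linear programs we reuse the facets of a deformed product of two polygons, after two small cuts between consecutive stretches of the walk. For spheres we reuse them more efficiently, by means of edge-disjoint zigzag triangulations of one polygon.

\subsection{Notation}

Let $\Delta$ be a simplicial 3-sphere. The vertices, edges, 2-faces and facets of its dual $P$ are the tetrahedra, triangles, edges and vertices of $\Delta$, with inclusion reversed. We count $P$ itself as a face. Every vertex has four edges, and any $j$ of them span a unique $j$-face. Two facets share at most one 2-face. Each 2-face is a cycle, so in an AUSO it has a unique source as well as a unique sink.

A vertex is \emph{balanced} if it has in-degree two, and hence out-degree two. In linear instances we maximize, so edges point towards larger values. We perturb the objective without comment whenever a newly created edge happens to be level.

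\section{Preliminaries}\label{sect:prelims}

\subsection{Counting Vertices}

The first lemma is the usual $h$-vector computation \cite[Ch.~8]{Ziegler}.

\begin{lemma}\label{lem:count}
An instance with $n$ facets and $N$ vertices has $N+n$ two-dimensional faces, and $n\le N\le n(n-3)/2$. It has a unique source, and exactly $2n-6$ of its vertices are not balanced.
\end{lemma}

\begin{proof}
There are $2N$ edges, so Euler's relation gives $N+n$ two-dimensional faces. This number is at most $\binom n2$. Every facet has at least four vertices and every vertex lies in four facets, so $n\le N$.

Let $h_i$ count the vertices of in-degree $i$. Such a vertex is the sink of $\binom ij$ faces of dimension $j$. Counting the faces of dimensions $4,3,2,1,0$ by their sinks gives, in turn, $h_4=1$, $h_3=n-4$, $h_2=N-2n+6$, $h_1=n-4$ and $h_0=1$.
\end{proof}

\subsection{Truncations, Routers and Lanes}\label{sect:trunc}

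Let $G$ be a vertex or a 2-face. \emph{Truncating} $G$ means subdividing the corresponding simplex of $\Delta$ stellarly. This adds one facet, the product of $G$ with a simplex. Each vertex $u$ of $G$ is replaced by a complete graph, the \emph{fibre} of $u$. The fibre has one vertex $(u,e)$ for each edge $e$ at $u$ that is not contained in $G$, and $e$ is reattached to $(u,e)$. Each edge of $G$ is replaced by parallel copies.

An orientation of the result is \emph{admissible} if old edges and their copies keep their directions, and every fibre is ordered linearly, with the incoming edges $e$ before the outgoing ones.

\begin{lemma}\label{lem:trunc}
Every admissible orientation is an AUSO. In a linear instance, a sufficiently shallow cut produces an admissible orientation. If $G$ is a vertex, every admissible orientation can be produced by a cut.
\end{lemma}

\begin{proof}
A directed cycle would project to a closed walk in the old graph. It would therefore lie in one fibre, which is impossible.

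A face of the new facet is a product of a face $G'$ of $G$ and a simplex. Its only sink is its last vertex over the sink of $G'$. Every other face comes from an old face $F\not\subseteq G$. Vertices of $F$ outside $G$ keep their status. A new vertex $(u,e)$ is a sink of $F$ exactly when no edge of $F\cap G$ leaves $u$, the edge $e$ enters $u$, and $e$ is last among the edges of $F$ in its fibre. By admissibility this holds for one $e$ if $u$ was the sink of $F$, and for no $e$ otherwise.

In a linear instance, $(u,e)$ is a point of $e$ close to $u$. Its value is below that of $u$ if $e$ enters $u$, and above it otherwise. If $G$ is a vertex, the four points can be chosen freely on their edges.
\end{proof}

Vertex cuts were used to bias random edge in \cite{KMSZ}. Gadgets that make one choice overwhelmingly likely are also central in \cite{MS,FHZ}. We need the following version.

\begin{lemma}[Routers]\label{lem:router}
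Let $v$ be balanced, with outgoing edges $e$ and $f$. By $q$ vertex truncations, $v$ can be replaced by a gadget which random edge leaves through $f$ with probability $2^{-q-1}$, whichever edge it enters by. Linear instances stay linear.
\end{lemma}

\begin{proof}
Truncate $v$ so that the fibre ends with $(v,f)$, $(v,e)$ in this order. The first of these two vertices reached by the walk is uniformly distributed. From $(v,e)$ the walk must leave through $e$. The vertex $(v,f)$ is balanced, with outgoing edges $f$ and an edge to $(v,e)$. Repeat the construction there. Each truncation halves the probability of $f$.
\end{proof}

We call this gadget a \emph{router towards $e$}.

Now let $G=F^-\cap F^+$ be a 2-face. A vertex $u$ of $G$ has two edges outside $G$, namely $e^-\subset F^-$ and $e^+\subset F^+$. We say that $u$ has \emph{sign} $+1$ if $e^-$ enters $u$ and $e^+$ leaves it. It has sign $-1$ if $e^+$ enters and $e^-$ leaves.

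Truncate $G$, then truncate the intersection of the new facet with $F^+$, and so on, $k$ times in all, always with admissible orientations. This replaces $G$ by $k+1$ parallel copies, the \emph{lanes} $0,\dots,k$. Each vertex $u$ becomes a path $(u,0),\dots,(u,k)$, the \emph{row} of $u$, with $e^-$ attached to $(u,0)$ and $e^+$ attached to $(u,k)$. If $u$ has sign $+1$, admissibility directs its row from lane $0$ to lane $k$. If $u$ has sign $-1$, the row is directed the other way.

In a linear instance we place the lanes on a parabola. Let $f^\pm\ge0$ be the inequalities of $F^\pm$. For small $\eta>0$ define affine functions $s,\bar s$ by
\[
f^-=\eta(\bar s+s),\qquad f^+=\eta\big(\bar s-(2k+1)s+k(k+1)\big),
\]
and add the inequalities $\bar s\ge(2j+1)s-j(j+1)$ for $0\le j<k$. Each of them says that a positive combination of $f^-$ and $f^+$ is at least a constant times $\eta$. Together they perform the $k$ shallow truncations, and
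\begin{equation}\label{eq:parabola}
(s,\bar s)=(j,j^2)\quad\text{on lane } j .
\end{equation}

\subsection{Connected Sums}

Connected sums of polytopes are a standard construction; see \cite{RG}. We need a version that respects orientations.

\begin{lemma}\label{lem:sum}
Suppose that random edge, started at the source of an instance, takes $T$ steps in expectation. For every $r\ge1$ there is an instance with at most $r$ times as many facets and vertices on which it takes at least $r(T-1)/4$ steps in expectation. If the first instance is linear, so is the second.
\end{lemma}

\begin{proof}
Given two instances, delete the sink of the first and the source of the second. Join the dangling edges by any bijection. On the dual side this is a connected sum of spheres. The orientation is acyclic. A merged face of dimension at least two has the sink of its part in the second instance as its only sink, and unmerged faces do not change. So the result is an instance.

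Suppose that both instances are linear, on polytopes $P$ and $P'$. Use the four slacks $z_i$ at the sink of $P$ as coordinates, scaled so that the objective is a constant minus $|z|:=\sum z_i$. Use the four slacks $z_i'$ at the source of $P'$ as coordinates, scaled so that the objective is a constant plus $|z'|$, and numbered according to the bijection. Choose $\delta>0$ smaller than the value of $|z'|$ at every other vertex of $P'$. The projective map
\[
z=\frac{\eta\,z'}{|z'|-\delta}
\]
sends $P'\cap\{|z'|>\delta\}$ to a polyhedron $K$ in the orthant $z\ge0$. It preserves the orientation, since $|z|$ is a decreasing function of $|z'|$. For a constant $C$ independent of $\eta$, the polyhedron $K$ agrees with the orthant where $|z|\ge C\eta$. For small $\eta$, the polytope $P$ agrees with the orthant where $|z|\le 2C\eta$. Hence $P\cap K$ realizes the sum.

In the given instance, some edge $e$ at the source is followed by at least $T-1$ steps in expectation. Attach $r$ copies one at a time. Each time, join $e$ to the edge by which the walk is most likely to enter the current sink. That edge has probability at least $1/4$, so each copy adds at least $(T-1)/4$ to the expectation.
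\end{proof}

\subsection{Courses}

\begin{definition}
A \emph{run of length $m$} on a 2-face $G$ is a directed path $u_0,\dots,u_{m+1}$ of balanced vertices in $G$ that have signs $\sigma_0,\dots,\sigma_{m+1}$ of one of two kinds. The run is \emph{straight} if all $\sigma_i=1$. It is \emph{alternating} if $\sigma_i=(-1)^i$ and $m$ is odd.

A \emph{course} with $R$ runs of length $m$ consists of a family $\G$ of pairwise disjoint 2-faces and a directed path $\Gamma$ starting at the source, with the following properties.
\begin{enumerate}
\item $\Gamma$ contains $R$ disjoint runs of length $m$ on members of $\G$, all straight or all alternating. It enters each run through the edge $e^-$ at $u_0$. It leaves through the edge $e^+$ at $u_{m+1}$, unless it ends there.
\item $\Gamma$ has at most $5R$ other vertices. They lie on no member of $\G$. Except for the first two vertices of $\Gamma$, they have out-degree at most two.
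\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:course}
Let $m$ be large and $w=\lceil8\sqrt{m\ln m}\,\rceil$. Consider a course with $R\le m$ runs of length $m$. Split each member of $\G$ into lanes $0,\dots,k$, where $k=m+2w$ for straight runs and $k=2w$ for alternating runs. Then routers, adding $O(Rw\log m)$ facets and vertices in total, can be installed so that random edge from the source takes at least $Rm/20$ steps in expectation.

For a linear instance with straight runs, this remains true if further inequalities are added before the routers are installed, provided that they keep the polytope simple and cut off only vertices $(u_i,j)$ with $1\le i\le m$ and $j-i\notin[0,2w]$.
\end{proposition}

\begin{proof}
Install routers with $q=\lceil3\log_2m\rceil$ at the following vertices:
\begin{itemize}
\item at the balanced vertices of $\Gamma$ outside the runs, other than the first two vertices of $\Gamma$, directed along $\Gamma$;
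\item at $(u_0,0),\dots,(u_0,w)$ in each run, directed along this row as far as $(u_0,w)$ and from there to $(u_1,w)$;
\item at $(u_{m+1},k-2w),\dots,(u_{m+1},k)$ in each run, directed along this row and then into $e^+$.
\end{itemize}
There are at most $4Rw\le m^2$ routers. The probability that some router sends the walk the wrong way is at most $1/m$. The walk follows the first two edges of $\Gamma$ with probability at least $1/16$.

Suppose that the walk has arrived at $(u_1,w)$. At a vertex $(u_i,j)$ with $1\le i\le m$ and $0<j<k$, it moves to $(u_i,j+\sigma_i)$ or to $(u_{i+1},j)$, with probability $1/2$ each. As long as it stays in these lanes, it can therefore be driven by independent variables $\xi_i$ with $\Pr[\xi_i=a]=2^{-a-1}$ for $a\ge0$. Here $\xi_i$ is the number of steps in the row of $u_i$. The walk leaves this row in lane
\[
w+(\sigma_1+\dots+\sigma_i)+Z_i,\qquad Z_i=\sum_{l\le i}\sigma_l(\xi_l-1).
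\]
For $|\lambda|\le1/4$ we have
\[
\mathbf E\,e^{\lambda(\xi_l-1)}=\frac1{1-(e^\lambda-1)^2}\le e^{2\lambda^2}.
\]
With $\lambda=\pm(w-1)/(4m)$, Markov's inequality gives
\[
\Pr[\,|Z_i|\ge w-1\,]\le2e^{-(w-1)^2/(8m)}\le2m^{-7}.
\]
So with probability at least $1-2m^{-5}$ we have $|Z_i|\le w-2$ in all rows of all runs.

In that event the walk stays strictly between lanes $0$ and $k$. It reaches the row of $u_{m+1}$ in a lane $j\ge k-2w$, where the routers collect it. Altogether the walk completes all $R$ runs with probability at least $1/20$, and then it takes at least $Rm$ steps.

In a straight run, these successful walks satisfy $0\le j-i\le2w$ for $1\le i\le m$. The further inequalities thus preserve all vertices and edges of successful walks, as well as the out-degrees of those vertices. So they do not change the probability of success.
\end{proof}

\section{Runtime Analysis of Random Edge}\label{sect:upper}

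In this section we prove Theorem~\ref{thm:main}(a). We describe the walk as a flow, as in \cite{KMSZ,Gillmann}. Playing a convex potential against the boundaries of level sets is familiar from conductance arguments for random walks, such as \cite{LS}.

Fix an instance with $n$ facets and $N$ vertices, and a starting vertex. Let $p(e)$ be the probability that the walk uses the edge $e$. Put
\[
\theta=\sqrt{n/N}\le1,\qquad q(e)=p(e)+\theta\in[\theta,2].
\]
Call a vertex \emph{ordinary} if it is balanced and is not the starting vertex. By Lemma~\ref{lem:count}, at most $2n$ vertices are not ordinary.

For an ordinary vertex $v$, let $a_v\le b_v$ be the values of $q$ on the two incoming edges. Both outgoing edges then have the value $x_v=(a_v+b_v)/2$. Put $\delta_v=\ln(b_v/a_v)$ and $X=\sum_vx_v$. Here and below, $v$ ranges over the ordinary vertices. The expected number of steps is
\begin{equation}\label{eq:steps}
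\sum_ep(e)\le2X+2n .
\end{equation}

\subsection{The Cost of Averaging}

\begin{lemma}\label{lem:energy}
$\sum_v\delta_v^2/x_v\le16n/\theta$.
\end{lemma}

\begin{proof}
At each vertex, take the sum of $1/q(e)$ over the incoming edges minus the same sum over the outgoing edges. These quantities add up to zero. A vertex that is not ordinary contributes at least $-4/\theta$. An ordinary vertex contributes
\[
\frac1{a_v}+\frac1{b_v}-\frac2{x_v}=\frac{(b_v-a_v)^2}{2a_vb_vx_v}\ge\frac{\delta_v^2}{2x_v},
\]
where we used $2\ln r\le r-1/r$ with $r=\sqrt{b_v/a_v}\ge 1$. Hence $\sum_v\delta_v^2/(2x_v)\le8n/\theta$.
\end{proof}

\subsection{Counting Pairs of Facets}

Let $A(\lambda)$ be the number of ordinary vertices with $x_v>\lambda$. Let $B(\lambda)$ be the number of those with $a_v\le\lambda<x_v$.

\begin{lemma}\label{lem:pairs}
For $\lambda\ge2\theta$ we have $A(\lambda)\le\frac6\lambda\,(B(\lambda)+8n)$.
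\end{lemma}

\begin{proof}
Process all vertices in a topological order. At any moment, the \emph{front} consists of the edges from processed to unprocessed vertices. Call an edge \emph{heavy} if $q(e)>\lambda$, and call a facet \emph{active} if it contains a heavy edge of the front.

The walk uses at most one edge of the front, and a heavy edge has $p(e)>\lambda/2$. So the front has at most $2/\lambda$ heavy edges. Each edge lies in three facets, so at most $6/\lambda$ facets are active at any moment.

An \emph{activation} is a change of one facet from inactive to active. Processing a vertex can activate only the four facets through it. Suppose that an ordinary vertex $v$ causes an activation. Then $b_v\ge x_v>\lambda$, so the three facets containing the heavier incoming edge were already active. The fourth facet contains the other incoming edge, so it can be activated only if $a_v\le\lambda$. There are therefore at most $B(\lambda)+8n$ activations.

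Let $v$ be ordinary with $x_v>\lambda$. Its outgoing edges span a 2-face $F\cap F'$, and $v$ is the unique source of this 2-face. Hence the pair of facets $\{F,F'\}$ determines $v$. Both facets are active just after $v$ is processed. Charge $v$ to the later of the two activations that began their current active periods, breaking ties arbitrarily. Just after that activation both facets were active. So each activation is charged at most $6/\lambda$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $S=\sqrt{nN}=\theta N=n/\theta$. By Lemma~\ref{lem:pairs},
\[
X=\int_0^2A(\lambda)\,d\lambda
\le2\theta N+6\int_{2\theta}^2\frac{B(\lambda)}{\lambda}\,d\lambda+48n\ln\frac1\theta
\le50S+6\sum_v\delta_v .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:energy} give $\sum_v\delta_v\le4\sqrt{XS}$. Thus
\[
X\le50S+24\sqrt{XS}\le50S+X/2+288S,
\]
and $X\le676S$. By \eqref{eq:steps}, the expected number of steps is at most $1354\sqrt{nN}$.
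\end{proof}

\section{Slow Instances}\label{sect:lower}

Throughout this section $\mu$ is a large parameter. Choose an odd integer $m=\Theta(\mu\log\mu)$, let $w$ be as in Proposition~\ref{prop:course}, and put $M=\lfloor\sqrt\mu/\log\mu\rfloor$. Then
\begin{equation}\label{eq:param}
w=\Theta(\sqrt\mu\log\mu),\qquad Mw\log m=\Theta(m),\qquad M^2\le m .
\end{equation}

\subsection{Linear Programs}

\begin{proposition}\label{prop:lp}
There is a linear instance with $O(\mu^{3/2})$ facets and $O(\mu^{5/2})$ vertices on which random edge from the source takes $\Omega(\mu^2/\log\mu)$ steps in expectation.
\end{proposition}

\begin{proof}
\emph{Step 1: A deformed product.}
We start from a deformed product in the sense of Amenta and Ziegler \cite{AZ}. Let $L=M(m+2)$ and $C=\conv\{(i,i^2):0\le i\le L+1\}$. Consider the points $(x,\bar x,y,\bar y)\in\R^4$ with $(x,\bar x)\in C$, $\bar y\le(M+1)y$, and
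\[
d_j:=\bar y-(2j+1)y+j(j+1)-\varepsilon(-1)^jx\ge0\qquad(0\le j\le M).
\]
For $\varepsilon=0$ this is the product of $C$ and $\conv\{(j,j^2):0\le j\le M+1\}$. Fix a small $\varepsilon>0$, so that the combinatorial type is unchanged. The objective is $y$.

Let $v_{j,i}$ be the vertex that comes from $(i,i^2,j,j^2)$. Let $G_j$ be the 2-face formed by the $v_{j,i}$ with fixed $j$. On $G_0$ we have $y=\varepsilon x/M$, so the source is $v_{0,0}$. For $1\le j\le M$,
\[
G_j=\{d_{j-1}=d_j=0\},\qquad y=j-\varepsilon(-1)^jx\ \text{ on }G_j .
\]
So $G_j$ is directed towards larger $x$ for odd $j$, and towards smaller $x$ for even $j$. The \emph{column edges} $v_{j,i}v_{j+1,i}$ all point towards larger $j$. With $F^-=\{d_{j-1}=0\}$ and $F^+=\{d_j=0\}$, the vertices $v_{j,1},\dots,v_{j,L}$ are balanced and have sign $+1$.

Let $\G=\{G_1,\dots,G_M\}$ and consider the directed path
\[
v_{0,0},\ v_{0,1},\ v_{1,1},\dots,v_{1,L},\ v_{2,L},\dots,v_{2,1},\ v_{3,1},\ \dots,
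\]
which ends on $G_M$. Divide its $L$ vertices on each $G_j$ into $M$ consecutive groups of $m+2$. These groups will become the runs. What is missing is a detour between consecutive groups which leaves $G_j$ inside $F^+$ and returns inside $F^-$.

\medskip
\emph{Step 2: The detours.}
Let $v\to v'$ be an edge of $G_j$ between two groups, and let $c\ge0$ be the inequality of the third facet containing it. Normalize $c$ so that $\bar x$ has coefficient one. Add the inequality $d_{j-1}+d_j+c\ge\eta$, where $\eta$ is much smaller than $\varepsilon$.

This replaces $v$ by a triangle $a^-,a,a^+$. Here $a$ lies on $G_j$, while $a^-$ and $a^+$ lie on the incoming and the outgoing column edge. Their values are
\[
y(a^\pm)=y(v)\pm\eta/2,\qquad y(a)=y(v)-\varepsilon\eta/2 .
\]
Likewise $v'$ is replaced by $b^-,b,b^+$, with $y(b^\pm)=y(v')\pm\eta/2$ and $y(b)=y(v')+\varepsilon\eta/2$. Hence $a^-\to a\to a^+$ and $b^-\to b\to b^+$. So $a$ and $b$ are balanced and have sign $+1$.

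The vertices $a^-,a^+,b^+,b^-$ form a quadrangle $\Phi$. Let $\alpha$ be the point one third of the way from $a^+$ to $b^+$. Let $\beta$ be the point two thirds of the way from $a^-$ to $b^-$. Then $y(\alpha)<y(\beta)$. Choose an affine function $h$ that is nonnegative on the polytope and vanishes there exactly on $\Phi$. Choose an affine function $g$ that vanishes at $\alpha$ and $\beta$, is negative at $a^\pm$, and is positive at $b^\pm$. Add the inequality $h+\eta'g\ge0$, with $\eta'>0$ sufficiently small.

This cuts off exactly $a^+$ and $a^-$. It replaces $a^+$ by a triangle $\alpha,\alpha',\alpha''$, where $\alpha'$ lies on the edge $aa^+$ and $\alpha''$ lies on the column edge. Both $\alpha'$ and $\alpha''$ are arbitrarily close to $a^+$. In the same way it replaces $a^-$ by a triangle $\beta,\beta',\beta''$. The two triangles are joined by the edges $\alpha\beta$, $\alpha'\beta'$ and $\alpha''\beta''$. We obtain the directed path
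\[
a\to\alpha'\to\alpha\to\beta\to b^-\to b .
\]
Its first edge is the edge $e^+$ at $a$, and its last edge is the edge $e^-$ at $b$. Its four inner vertices lie on no member of $\G$. Each of them has at least two incoming edges: $\alpha'$ from $a$ and $\beta'$; $\alpha$ from $\alpha'$ and $\alpha''$; $\beta$ from $\alpha$ and $\beta'$; and $b^-$ from $\beta$ and along its column.

Insert such a detour between any two consecutive groups on the same $G_j$, with $a$ and $b$ taking the places of $v$ and $v'$. The result is a course with $R=M^2$ straight runs of length $m$. The polytope has $O(Mm)$ facets and $O(M^2m)$ vertices.

\medskip
\emph{Step 3: Lanes, and removal of unused vertices.}
Split each member of $\G$ into lanes $0,\dots,k$, with $k=m+2w$, as in Section~\ref{sect:trunc}. This adds $O(Mm)$ facets. Each run now gives a \emph{block} of vertices $(u_i,j)$, which we identify with the integer points of the rectangle $[1,m]\times[0,k]$. The walk needs only $O(mw)$ of them. We remove most of the others by local cuts, similar in spirit to the diamonds used by Nevo, Santos and Wilson \cite{NSW}.

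On a block we have $\bar x=x^2$ and $x=\pm i+\text{const}$, and also \eqref{eq:parabola}. So for each $z\in\R^2$ there is an affine function $\varphi_z$ on $\R^4$ with
\[
\varphi_z(u_i,j)=\|(i,j)-z\|^2 .
\]
Let $Y\subset\R^2$ be the union of the strip $0\le j-i\le2w$ and the complement of the open rectangle. For each $\rho\in\{w,2w,4w,\dots\}$ and each $z\in\rho\Z^2$ with $4\rho\le\dist(z,Y)\le11\rho$, add an inequality $\varphi_z\ge r^2$. Choose each $r\in(2\rho,3\rho)$ generically, so that the polytope stays simple.

Within the block, this inequality cuts off the points of a disc that has distance at least $w$ from $Y$. These points have no neighbours outside the block. The vertices of a polytope that violate a linear inequality induce a connected subgraph, so nothing else is cut off. Thus the new inequalities are of the kind allowed in Proposition~\ref{prop:course}.

The boundary of $Y$ consists of boundedly many segments of length $O(m)$. So for each $\rho$ there are $O(m/\rho)$ discs, and there are none for $\rho>m$. Each block has $O(m/w)$ discs in total, and their radii sum to $O(m\log m)$.

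By Lemma~\ref{lem:count}, the number of vertices is at most the number of 2-faces. We count these in three groups.
\begin{itemize}
\item \emph{Unit squares of blocks.} Suppose that a square has a corner at distance at least $5w$ from $Y$. Choose $\rho$ so that this distance lies in $[5\rho,10\rho)$. The nearest point of $\rho\Z^2$ is then the centre of a disc that contains the whole square. So only $O(mw)$ squares per block survive.
\item \emph{Other old 2-faces.} Each contains a vertex that is not an interior point of a block. There are $O(M^2m)$ such vertices, and each lies in six 2-faces.
\item \emph{2-faces of the new facets.} The facet of a disc of radius $r$ can meet only those old facets that contain a vertex of the disc. There are $O(r)$ of them. The region it cuts off lies in the convex hull of its block. Different blocks have disjoint convex hulls, since they are separated by $x$ or by $y$. So this group has $O(m\log m+(m/w)^2)$ members per block.
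\end{itemize}
The polytope therefore has $O(M^2mw)$ vertices.

\medskip
\emph{Step 4: Routers.}
Apply Proposition~\ref{prop:course}. By \eqref{eq:param}, the final polytope has
\[
O(Mm+M^2m/w+M^2w\log m)=O(\mu^{3/2})
\]
facets and $O(M^2mw)=O(\mu^{5/2})$ vertices. Random edge takes at least $M^2m/20=\Omega(\mu^2/\log\mu)$ steps in expectation.
\end{proof}

\subsection{Shellable Spheres}

In the product, each run takes up an $m\times m$ block of pairs of facets. In the next construction, every run is crossed by the same $O(m)$ facets.

\begin{proposition}\label{prop:sphere}
There is an instance with $O(\mu\log\mu)$ facets and $O(\mu^2\log\mu)$ vertices on which random edge from the source takes $\Omega(\mu^{3/2})$ steps in expectation.
\end{proposition}

\begin{proof}
We build $\Delta$ by gluing tetrahedra one at a time. The boundary of the union so far is called the \emph{surface}. Apart from the first and the last, each tetrahedron is glued onto one, two or three triangles of the surface. It then \emph{introduces} a vertex, an edge or a triangle, respectively, and every face that it adds contains the introduced one. In the third case it also removes a vertex from the surface. If the introduced face has never occurred before, the union remains a simplicial ball. The last tetrahedron is glued along all four triangles and closes the sphere.

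Direct each triangle from the earlier to the later of its two tetrahedra. This orientation is acyclic, and the last tetrahedron is its only sink. A tetrahedron is a sink of the face dual to a vertex, edge or triangle of $\Delta$ exactly when it removes that simplex from the surface. This happens once for each simplex, so the orientation is an AUSO.

\medskip
\emph{Zigzags.}
Let $\ell=m+5$, which is even, and consider the cycle on $\Z_\ell$. There will be $M$ rounds $r=0,\dots,M-1$. In round $r$ put $\gamma=r(\ell/2-1)$ and name the vertices of the cycle
\[
v_{2j}=\gamma-j,\qquad v_{2j+1}=\gamma+j+1\qquad(0\le j<\ell/2).
\]
This is Walecki's zigzag \cite{Alspach}. The edges of the cycle are $v_0v_1$, the edges $v_iv_{i+2}$, and $v_{\ell-2}v_{\ell-1}$. The pairs $v_iv_{i+1}$ with $1\le i\le\ell-3$ are diagonals. The endpoints of such a diagonal sum to $-2r$ or $-2r+1$ modulo $\ell$. Since $M\le\ell/2$, different rounds use different diagonals. Writing primes for the next round, we also have
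\begin{equation}\label{eq:link}
v_1'=v_{\ell-1},\qquad v_3'=v_{\ell-2}.
\end{equation}

\medskip
\emph{The opening.}
Take two further vertices $o$ and $b$. Glue the tetrahedra $\{o,b,z,z+1\}$ for $z=1,2,\dots,\ell$. The surface is then the bipyramid over the cycle with apices $o$ and $b$. The source is $\{o,b,1,2\}$, which is $\{o,b,v_1,v_3\}$ in the notation of round $0$.

\medskip
\emph{One round.}
A round starts from the bipyramid with apices $o$ and $b$. It uses three new vertices $a_0,a_1,b'$. Indices of $a$ are read modulo $2$. There are three phases.

\begin{enumerate}
\item For $i=\ell-3,\dots,0$, glue $A_i=\{b,v_i,v_{i+1},v_{i+2}\}$. For $i\ge1$ it is glued onto $\{b,v_i,v_{i+2}\}$ and $\{b,v_{i+1},v_{i+2}\}$, and it introduces the diagonal $v_iv_{i+1}$. The tetrahedron $A_0$ removes $b$. The surface now contains the triangles $\{v_i,v_{i+1},v_{i+2}\}$.

\item Put $B_i=\{a_i,v_i,v_{i+1},v_{i+2}\}$ and $C_i=\{a_0,a_1,v_i,v_{i+1}\}$. Glue
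\[
B_0,\ C_1,\ B_1,\ C_2,\ \dots,\ B_{\ell-3},\ C_{\ell-2}.
\]
Here $B_0$ introduces $a_0$ and $C_1$ introduces $a_1$. For $i\ge1$, the tetrahedron $B_i$ is glued onto $\{a_i,v_i,v_{i+1}\}$ and $\{v_i,v_{i+1},v_{i+2}\}$, and it introduces the edge $a_iv_{i+2}$. Then $C_{i+1}$ is glued onto $\{a_i,v_{i+1},v_{i+2}\}$ and $\{a_0,a_1,v_{i+1}\}$, and it introduces the edge $a_{i+1}v_{i+2}$.

Afterwards the surface consists of the cone from $o$ over the cycle, the triangles $\{a_0,a_1,v_1\}$ and $\{a_0,a_1,v_{\ell-1}\}$, and the cones from $a_1$ and $a_0$ over the arcs
\[
I_1=v_1v_3\cdots v_{\ell-1}\qquad\text{and}\qquad I_0=v_1v_0v_2\cdots v_{\ell-2}v_{\ell-1}.
\]

\item Glue $\{b',a_0,a_1,v_1\}$, which introduces $b'$. For the edges $zz'$ of $I_1$, in order, glue $\{b',a_1,z,z'\}$, which introduces $b'z'$. Glue $\{b',a_0,a_1,v_{\ell-1}\}$, which removes $a_1$. For the edges $zz'$ of $I_0$, in order, glue $\{b',a_0,z,z'\}$. Each of these introduces $b'z'$, except for the last one,
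\[
D=\{b',a_0,v_{\ell-2},v_{\ell-1}\},
\]
which removes $a_0$.
\end{enumerate}
The surface is now the bipyramid with apices $o$ and $b'$.

All introduced edges are new. Each is either a diagonal of this round, or it contains one of the new vertices and occurs once in the lists above. Each of the three introduced triangles contains the edge introduced by the preceding tetrahedron, without being a face of that tetrahedron. So these triangles are new as well.

\medskip
\emph{The closing.}
Let $b^*$ be the apex created in the last round. Glue $\{o,b^*,z,z+1\}$ for $z=0,\dots,\ell-1$. The first of these introduces the new edge $ob^*$, and the last one closes the sphere. The others introduce the new triangles $\{o,b^*,z+1\}$.

\medskip
\emph{The course.}
Let $\G$ consist of the $M$ two-dimensional faces dual to the edges $a_0a_1$. They are pairwise disjoint and have $\ell$ vertices each. Let $F^-$ be the facet dual to $a_1$, and $F^+$ the facet dual to $a_0$.

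For $2\le i\le\ell-2$ the vertex $C_i$ is balanced. Its incoming edge outside the 2-face is the triangle $\{a_{i-1},v_i,v_{i+1}\}$, and its outgoing one is $\{a_i,v_i,v_{i+1}\}$. So $C_i$ has sign $(-1)^i$, and $C_2,\dots,C_{\ell-2}$ is an alternating run of length $m$. In each round take the path
\[
A_1\to B_1\to C_2\to\dots\to C_{\ell-2}\to D .
\]
By \eqref{eq:link}, the triangle $\{b',v_{\ell-2},v_{\ell-1}\}$ leads from $D$ to the vertex $A_1$ of the next round. In the same way, the source is followed by the vertex $A_1$ of round $0$. The vertices $A_1$, $B_1$ and $D$ have out-degrees $2$, $2$ and $1$, and they lie on no member of $\G$. Omitting the final $D$, we obtain a course with $R=M$ alternating runs.

This instance has $\ell+3M+2$ facets and $O(Mm)$ vertices. Apply Proposition~\ref{prop:course} with $k=2w$. By \eqref{eq:param}, the result has $O(m+Mw\log m)=O(\mu\log\mu)$ facets and $O(Mmw)=O(\mu^2\log\mu)$ vertices. Random edge takes at least $Mm/20=\Omega(\mu^{3/2})$ steps in expectation.
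\end{proof}

\subsection{Proving the Main Theorem}

Part (a) was proved in Section~\ref{sect:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Put $\nu=\mu^{3/2}$ for (b) and $\nu=\mu\log\mu$ for (c). For all $\mu\ge\mu_0$, Propositions~\ref{prop:lp} and~\ref{prop:sphere} give an instance with $O(\nu)$ facets and $O(\nu\mu)$ vertices, on which the walk takes $\Omega(\nu\sqrt\mu/\log\mu)$ steps. The instance is linear in case (b).

Let $\mu=\max\{\mu_0,\kappa N/n\}$ and apply Lemma~\ref{lem:sum} with $r=\lfloor cn/\nu\rfloor$. First choose the constant $c$ small enough that the result has at most $n$ facets and at most $N$ vertices for every $\kappa\le1$. Then choose the constant $\kappa$ small enough that $r\ge1$ for large $n$. This is possible because $N\le n^{5/3}$ in case (b) and $N\le n^2/\log n$ in case (c). The expected number of steps is
\[
\Omega\Big(\frac{n\sqrt\mu}{\log\mu}\Big)=\Omega\Big(\frac{\sqrt{nN}}{\log n}\Big).\qedhere
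\]
\end{proof}

Corollary~\ref{cor:main} follows by taking $N=n^2$ in (a), $N=n^{5/3}$ in (b), and $N=n^2/\log n$ in (c).

\section{Remarks}

\subsection{Other Pivot Rules}

In dimension four the greatest increase rule and the shadow vertex rule need $\Omega(n^2)$ steps on some linear programs \cite{AZ}. Gillmann \cite{Gillmann} gave AUSOs of dual cyclic 4-polytopes on which random facet needs $\Omega(n^2)$ steps, and so separated random edge from random facet on those polytopes. By Theorem~\ref{thm:main}(a), the separation holds for the worst case over all simple 4-polytopes, by a factor of order at least $\sqrt n$.

\subsection{Conclusion}\label{sect:conclusion}

On spheres, the worst case of random edge is now known up to logarithmic factors for all $n$ and $N$. On linear programs it is known to the same precision for $N\le n^{5/3}$. For linear programs with more vertices our bounds do not match, and the exponent of $\Tl(n)$ remains between $4/3$ and $3/2$.

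We do not claim that the spheres of Proposition~\ref{prop:sphere} are polytopal, and we expect that they are not. They show that any improvement of the exponent $3/2$ must use a property of polytopes that shellable spheres lack. The threshold $n^{5/3}$ arises because each run in a product of polygons takes up a full square block of pairs of facets, although the walk uses only a thin strip of it. Whether convexity always forces such a loss is the remaining question in dimension four.

\end{document}
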